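\documentclass[leqno]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Kb}{\mathbf{K}}
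\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Sh}{\hat{\mathbf{S}}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Stochastic Rounding Implicitly Performs Ridge Regularization,\\ Even with Dependent Errors}}
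\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dexter, Boutsikas, Ma, Ipsen and Drineas showed that stochastic rounding keeps the smallest singular value of a very tall $n\times d$ matrix $\Ab$ away from zero. We strengthen their theorem in three ways. First, the rounding errors need not be independent: entries may be rounded repeatedly, in an order and to grids that depend on earlier errors. Second, we control the whole Gram matrix. Up to lower-order terms, it lies between $(1-\rho)^2$ and $(1+\rho)^2$ times the ridge matrix $\Ab^T\Ab+\Db$, where the diagonal matrix $\Db$ holds the column variances of the errors. Third, the role of the aspect ratio is played by $\rho^2$, the largest variance carried by $d$ entries from one row and one column, divided by the smallest column variance. The constants $(1\pm\rho)^2$ are optimal, and $\Ab$ is arbitrary. The proof follows an approximate inverse of the rounded matrix through the computation, and shows that its eigenvalues can be clipped at negligible cost.
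\end{abstract}

\section{Introduction}

Stochastic rounding (SR) replaces a real number by one of its two representable neighbors, chosen at random so that the result is correct on average. The idea dates from the first years of electronic computing, and it owes its present popularity to low-precision training of neural networks~\cite{Gupta}; see~\cite{Croci} for a survey.

Besides removing bias, SR changes the spectrum of a matrix in a useful direction. Let $\At=\Ab+\Eb$ be the rounded version of $\Ab\in\R^{n\times d}$. Suppose that $|\Eb_{ij}|\le\Rcal$, and write $V=n\nu\Rcal^2$ for the smallest total variance of a column of $\Eb$. The main theorem of Dexter, Boutsikas, Ma, Ipsen and Drineas~\cite{Dexter} states that, with high probability,
\begin{align}\label{eq:old}
\sigma_d(\At)\ge\Rcal\sqrt n\,(\sqrt\nu-\varepsilon_{n,d}),\qquad
\varepsilon_{n,d}=\sqrt{\frac dn}+2d^2\sqrt{\frac{\log n}{n}}+\frac{C(\log n)^{2/3}}{n^{1/30}}\Big(\frac dn\Big)^{1/54}.
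\end{align}
This is informative for $d$ up to about $(n/\log n)^{1/4}$. Ma, Yu and Drineas~\cite{Ma} recently extended the range to a small constant multiple of $n$.

Both results concern a matrix that is known exactly and then rounded once, so that the errors are independent. A matrix that is \emph{accumulated} in low precision is different. What is rounded at one step depends on the earlier errors, and if several entries share a scale factor, then so does the grid on which the other entries live. The errors are then only mean independent~\cite{Connolly}. We show that this weaker property yields regularization with the same constants as independent, identically distributed noise.

\subsection{Our results}
Let $\Db$ be the diagonal matrix of column variances of the errors, with $\Db\succeq V\Ib$. Let $\omega^2$ bound the total variance of any $d$ entries taken from one row and one column, and put $\rho=\omega/\sqrt V$. For $\rho\le 1$, our main result, Theorem~\ref{thm:main}, gives with high probability
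\begin{align}\label{eq:intro}
\big((1-\rho)^2-\varepsilon\rho\big)(\Ab^T\Ab+\Db)\preceq\At^T\At\preceq\big((1+\rho)^2+\varepsilon\rho\big)(\Ab^T\Ab+\Db),
\end{align}
provided $\varepsilon=C(\Rcal/\omega)^{1/3}(\log n)^{3/2}$ is at most one. Four features of this bound deserve mention.
\begin{enumerate}
\item \emph{Independence is not assumed.} The errors form a martingale difference sequence whose positions and variances may be chosen adaptively, even adversarially. The variances in $\Db$ and $\omega$ are the conditional ones.

\item \emph{SR acts as ridge regularization.} In every direction at once, $\|\At\xb\|^2$ is comparable to $\|\Ab\xb\|^2+\xb^T\Db\xb$. Thus all singular values are controlled, with no assumption on the norm or the spectral gaps of $\Ab$.

\item \emph{The bound~(\ref{eq:old}) improves.} We obtain $\sigma_d(\At)\ge\sqrt V-\omega$ up to lower-order terms. Even the crude choice $\omega=\Rcal\sqrt d$ replaces $\varepsilon_{n,d}$ by
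\begin{align}\label{eq:neweps}
\sqrt{\frac dn}+C\,\frac{d^{5/12}(\log n)^{3/4}+(\log n)^{9/2}}{\sqrt n},
\end{align}
with failure probability $n^{-10}$. For uneven variances, $\omega$ can be far smaller than $\Rcal\sqrt d$.

\item \emph{The bound is tight.} The constants $(1\pm\rho)^2$ are attained for every $\rho\in(0,1)$. Moreover, for every pattern of variances with equal column sums, some matrix $\Ab$ forces a distortion of order $\rho$, up to a lower-order term.
\end{enumerate}

Section~\ref{sec:back} collects background, and Section~\ref{sec:prior} compares our results with earlier ones. Section~\ref{sec:bounds} contains the bounds, their proofs and their tightness. Section~\ref{sec:future} lists open questions, and Appendix~\ref{app:mart} proves the martingale inequalities that we use.

\section{Background}\label{sec:back}
After fixing notation, we describe the error model in Section~\ref{sec:model}, two martingale inequalities in Section~\ref{sec:mart}, and two facts on block matrices in Section~\ref{sec:schur}.

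\subsection{Notation}
Matrices and vectors are set in bold, $\eb_i$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Throughout, $n\ge d$, and singular values are ordered as $\sigma_1\ge\dots\ge\sigma_d$. For symmetric matrices, $\preceq$ is the positive semidefinite order and $\pi(\cdot)$ is the number of positive eigenvalues. Recall that $\Hb\preceq\Hb'$ implies $\pi(\Hb)\le\pi(\Hb')$. Logarithms are natural, and $C$ denotes absolute constants.

We work with a filtration $(\Hcal_t)_{t=0}^m$ and write $\EE_{t-1}$ for expectation given $\Hcal_{t-1}$. A quantity indexed by $t$ is \emph{predictable} if it is $\Hcal_{t-1}$-measurable.

\subsection{Stochastic rounding and mean independence}\label{sec:model}
Let $x^-<x^+$ be consecutive elements of a finite set $\Fcal\subset\R$. \emph{SR-nearness} sends $x\in[x^-,x^+]$ to $x^+$ with probability $(x-x^-)/(x^+-x^-)$, and to $x^-$ otherwise. The error has mean zero, variance $(x^+-x)(x-x^-)$, and magnitude at most $x^+-x^-$. If $x$ and $\Fcal$ are produced by earlier steps of a computation, the same statements hold conditionally on those steps. This leads to the following model.

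\begin{definition}\label{def:seq}
A random $n\times d$ matrix $\Eb=\sum_{t=1}^m\xi_t\,\eb_{i_t}\eb_{j_t}^T$ is a \emph{sequential perturbation with bound $\Rcal>0$} if the positions $(i_t,j_t)$ are predictable, each $\xi_t$ is $\Hcal_t$-measurable, and there are predictable numbers $r_t$ with
\begin{align*}
\EE_{t-1}\xi_t=0,\qquad|\xi_t|\le r_t,\qquad\sum_{t:\,(i_t,j_t)=(i,j)}r_t^2\le\Rcal^2\quad\text{for all }i,j.
\end{align*}
With $v_t=\EE_{t-1}\xi_t^2$, its \emph{variance profile} and its matrix of \emph{column variances} are
\begin{align*}
\Sm=\sum_{t=1}^mv_t\,\eb_{i_t}\eb_{j_t}^T,\qquad
\Db=\diag\Big(\sum_i\Sm_{i1},\dots,\sum_i\Sm_{id}\Big).
\end{align*}
\end{definition}

In general $\Sm$ and $\Db$ are random, and $0\le\Sm_{ij}\le\Rcal^2$. A matrix with independent centered entries bounded by $\Rcal$ is the special case in which each position is visited once and $\Sm_{ij}=\Var(\Eb_{ij})$.

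\subsection{Bounding sums of martingale differences}\label{sec:mart}
The next lemma collects two known self-normalized inequalities~\cite{Bercu,Pena,Howard}. A short proof is given in Appendix~\ref{app:mart}.

\begin{lemma}\label{lem:mart}
Let $(\xi_t)$ be bounded martingale differences, let $q_t=\xi_t^2+\EE_{t-1}\xi_t^2$, and let $\lambda,y,L>0$.
\begin{enumerate}
\item[(a)] If $\Zb_t$ are bounded predictable symmetric $N\times N$ matrices, then with probability at least $1-Ne^{-L}$,
\begin{align*}
\sum_{s\le t}\xi_s\Zb_s\preceq\frac\lambda2\sum_{s\le t}q_s\Zb_s^2+\frac L\lambda\Ib\qquad\text{for all }t.
\end{align*}
\item[(b)] If $z_t$ are bounded predictable scalars and $B_t=\sum_{s\le t}q_sz_s^2$, then with probability at least $1-e^{-L}$,
\begin{align*}
\Big(\sum_{s\le t}\xi_sz_s\Big)^2\le(B_t+y)\big(2L+\log(1+B_t/y)\big)\qquad\text{for all }t.
\end{align*}
\end{enumerate}
\end{lemma}

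\subsection{Schur complements}\label{sec:schur}
Let $\Hb$ be a symmetric $2\times2$ block matrix with invertible leading block $\Hb_{11}$ and Schur complement $\Cb=\Hb_{22}-\Hb_{12}^T\Hb_{11}^{-1}\Hb_{12}$. Then
\begin{align}\label{eq:inertia}
\pi(\Hb)=\pi(\Hb_{11})+\pi(\Cb),
\end{align}
and, if $\Cb$ is invertible,
\begin{align}\label{eq:blockinv}
\Hb^{-1}=\begin{bmatrix}\Hb_{11}^{-1}&\zero\\\zero&\zero\end{bmatrix}+\Wb\Cb^{-1}\Wb^T,\qquad
\Wb=\begin{bmatrix}-\Hb_{11}^{-1}\Hb_{12}\\\Ib\end{bmatrix}.
\end{align}

\section{Prior work}\label{sec:prior}
The proof of~(\ref{eq:old}) in~\cite{Dexter} starts from $\sigma_d(\At)\ge\sigma_d(\Eb)-\|\Pb_{\Ab}\Eb\|$, where $\Pb_{\Ab}$ projects onto the range of $\Ab$, and bounds $\sigma_d(\Eb)$ by a theorem of Dumitriu and Zhu~\cite{Dumitriu}. The work closest to ours is that of Ma, Yu and Drineas~\cite[Theorem 2]{Ma}. They keep this splitting, use a net argument for the projection, and use a result of Brailovskaya and van Handel~\cite{BvH} for $\sigma_d(\Eb)$. For independent errors they obtain, with high probability,
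\begin{align}\label{eq:ma}
\sigma_d(\At)\ge\sqrt V-\sqrt\mu-C\Rcal\big(\sqrt{d+\rank\Ab}+\sqrt{\log n}\big)-C(\Rcal\bar V)^{1/3}(\log n)^{2/3},
\end{align}
where $\mu$ is the largest row variance and $\bar V$ is the largest row or column variance. Under a spectral gap condition they also bound the expected increase in the sum of the squared trailing singular values.

In our bound, the two terms $\sqrt\mu+C\Rcal\sqrt{d+\rank\Ab}$ are replaced by a single term $\omega$, which need exceed neither $\sqrt{\mu+\Rcal^2\rank\Ab}$ nor $\sqrt{d\max\Sm_{ij}}$. The lower-order term does not involve $\bar V$, and the errors may be dependent. The price is a higher power of $\log n$, so (\ref{eq:ma}) can remain preferable when both $d$ and $\bar V/\Rcal^2$ are polylogarithmic in $n$.

For $\Ab=\zero$ and identically distributed independent entries, the limits $(1\pm\sqrt{d/n})^2$ are those of the Bai--Yin law~\cite{BaiYin}. The theory in~\cite{BBvH,BvH} compares general random matrices, with arbitrary mean, to models from free probability. It offers another possible route to bounds like~(\ref{eq:intro}) for independent errors, but it does not cover Definition~\ref{def:seq}. For martingales, the matrix Freedman inequality~\cite{Tropp} bounds the largest singular value up to a logarithmic factor, and limiting spectral distributions are studied in~\cite{MPP}. Mean independence was identified as the basic property of SR errors by Connolly, Higham and Mary~\cite{Connolly}. That input noise acts as Tikhonov regularization \emph{in expectation} is classical~\cite{Bishop}.

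Our proof borrows several ideas. Making a resolvent into a martingale by moving its spectral parameter is the method of random characteristics of von Soosten and Warzel~\cite{vSW}. Keeping eigenvalues away from a moving barrier goes back to~\cite{BSS,SV}. The right-hand side of Theorem~\ref{thm:rmt} has the form of Lehner's variational formula for free operators~\cite{Lehner}, and Lemma~\ref{lem:max} uses the dyadic argument of Rademacher and Menshov. What we add is the clipping of an indefinite resolvent, the control of its diagonal under an adaptive order, and a starting point that works for every $\Ab$.

\section{Bounding the singular values of the perturbed matrix}\label{sec:bounds}
Section~\ref{sec:example} motivates our variance parameter. The main theorem is stated in Section~\ref{sec:main} and specialized to SR in Section~\ref{sec:sr}. Section~\ref{sec:rmt} states the underlying random matrix bound, Sections~\ref{sec:proof} and~\ref{sec:proofrmt} give the proofs, and Section~\ref{sec:tight} establishes tightness.

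\subsection{A simple example}\label{sec:example}
For independent errors, $\sigma_d(\Eb)\ge\sqrt V-\sqrt\mu$ up to lower-order terms~\cite{BvH}. One might hope for the same bound on $\sigma_d(\Ab+\Eb)$, but it is false.

Let $d\ge3$, $n=d(d-1)$ and $\Fcal=\{0,1,\dots,\tau\}$. Split the rows into blocks $\Ical_1,\dots,\Ical_d$ of size $d-1$, with $\Ical_d=\{1,\dots,d-1\}$. Put $\Ab_{ij}=1/2$ for $i\in\Ical_j$, put $\Ab_{jj}=\tau$ for $j<d$, and let all other entries vanish. Then $V=(d-1)/4$ and $\mu=1/4$. Now take $x_d=1$ and $x_j=-\At_{jd}/\tau$ for $j<d$. The vector $\At\xb$ vanishes on $\Ical_d$, and its other entries have magnitude at most $1/\tau$. Hence every outcome of the rounding satisfies
\begin{align*}
\sigma_d(\At)\le(d-1)/\tau,
\end{align*}
which is arbitrarily small. Large entries in $d-1$ columns of $\Ab$ have cancelled $d-1$ errors in the remaining column. A bound valid for every $\Ab$ must therefore account for parts of columns as well as for rows.

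\subsection{General sequential perturbations}\label{sec:main}
For an integer $0\le k\le d$, define the \emph{cross variance}
\begin{align}\label{eq:chi}
\chi_k(\Sm)=\max\Big\{\sum_{l\in\Jcal}\Sm_{il}+\sum_{l\in\Ical}\Sm_{lj}\ :\ |\Ical|+|\Jcal|=d,\ |\Ical|\le k\Big\},
\end{align}
where the maximum runs over all rows $i$, columns $j$, sets $\Ical$ of rows and sets $\Jcal$ of columns. We abbreviate $\chi=\chi_{\rank\Ab}(\Sm)$. With $\mu=\max_i\sum_j\Sm_{ij}$,
\begin{align}\label{eq:chibounds}
\mu\le\chi\le\min\big\{d\max\Sm_{ij},\ \mu+\rank(\Ab)\max\Sm_{ij}\big\}\le d\Rcal^2.
\end{align}

\begin{theorem}\label{thm:main}
Let $\Ab\in\R^{n\times d}$ be fixed, let $\Eb$ be a sequential perturbation with bound $\Rcal$, and let $\At=\Ab+\Eb$. Fix $0<\omega\le\sqrt V$ and $0<\delta\le1/2$, and put
\begin{align*}
\rho=\frac{\omega}{\sqrt V},\qquad
\varepsilon=C_0\Big(\frac\Rcal\omega\Big)^{1/3}\Big(\log\frac{2n}\delta\Big)^{3/2},\qquad C_0=8\cdot10^4.
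\end{align*}
Assume $\varepsilon\le1$. Then, outside an event of probability at most $\delta$, the conditions
\begin{align}\label{eq:cond}
\Db\succeq V\Ib\qquad\text{and}\qquad\chi\le\omega^2
\end{align}
imply
\begin{align}\label{eq:main}
\big((1-\rho)^2-\varepsilon\rho\big)\,\Sig\preceq\At^T\At\preceq\big((1+\rho)^2+\varepsilon\rho\big)\,\Sig,\qquad\text{where }\Sig=\Ab^T\Ab+\Db.
\end{align}
\end{theorem}

We add some remarks on the statement.
\begin{enumerate}
\item As in Freedman's inequality, (\ref{eq:cond}) is an event and need not hold surely. For independent errors it is deterministic, and it holds with $V=n\nu\Rcal^2$ and any $\omega\ge\sqrt\chi$. The number of steps $m$ plays no role.

\item The conclusion~(\ref{eq:main}) is invariant under scaling of the columns. One may therefore apply any fixed column scaling before evaluating $V$, $\omega$ and $\Rcal$.

\item If all $\Sm_{ij}$ are equal and of order $\Rcal^2$, and $d\gg(\log n)^9$, then we may take $\rho=\sqrt{d/n}$. For $\delta=n^{-10}$ the lower bound is then positive as soon as $n-d\ge Cn^{11/12}(\log n)^{3/4}$.

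\item Suppose that~(\ref{eq:main}) holds for an augmented matrix $[\Ab\ \ \mathbf b]$, with a positive lower constant. Write $\diag(\Db,D_b)$ for its column variances. Then the ordinary least squares solution for the rounded data minimizes the ridge objective $\|\Ab\xb-\mathbf b\|^2+\xb^T\Db\xb+D_b$ up to the ratio of the two constants in~(\ref{eq:main}).
\end{enumerate}

Enlarging $\omega$ removes the assumption $\varepsilon\le1$ and gives the direct counterpart of~(\ref{eq:old}).

\begin{corollary}\label{cor:sv}
Let $\Ab$, $\Eb$ and $\delta$ be as in Theorem~\ref{thm:main}, and fix any $V,\omega>0$. Put
\begin{align*}
\Rcal_*=\Rcal\Big(\log\frac{2n}\delta\Big)^{9/2},\qquad\tilde\omega=\omega+C\big(\omega^{5/6}\Rcal_*^{1/6}+\Rcal_*\big).
\end{align*}
Outside an event of probability at most $\delta$, the conditions~(\ref{eq:cond}) imply
\begin{align*}
\sigma_k(\At)\ge\Big(1-\frac{\tilde\omega}{\sqrt V}\Big)\sqrt{\sigma_k(\Ab)^2+V},\qquad1\le k\le d.
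\end{align*}
In particular, they imply $\sigma_d(\At)\ge\sqrt V-\tilde\omega$.
\end{corollary}

\begin{proof}
Let $\omega'=\max\{\omega,C_0^3\Rcal_*\}$ and $\varepsilon=C_0(\Rcal_*/\omega')^{1/3}\le1$. For a suitable $C$ we have $\omega'(1+2\sqrt\varepsilon)\le\tilde\omega$, so there is nothing to prove if $\omega'\ge\sqrt V$. Otherwise apply Theorem~\ref{thm:main} with $\omega'$. For $\rho=\omega'/\sqrt V$,
\begin{align*}
\sqrt{\max\{(1-\rho)^2-\varepsilon\rho,0\}}\ge1-\rho-\min\Big\{\frac{\varepsilon\rho}{1-\rho},\sqrt{\varepsilon\rho}\Big\}\ge1-\rho(1+2\sqrt\varepsilon),
\end{align*}
where we use the first term of the minimum for $\rho\le1/2$ and the second for $\rho>1/2$. Since $\Sig\succeq\Ab^T\Ab+V\Ib$, monotonicity of eigenvalues finishes the proof.
\end{proof}

Taking $\omega=\Rcal\sqrt d$ and $\delta=n^{-10}$ gives~(\ref{eq:neweps}). For independent errors, the corollary yields $\sigma_d(\At)\ge(1-o(1))\Rcal\sqrt{n\nu}$ whenever $n\nu\gg\chi/\Rcal^2+(\log n)^9$. This is the estimate conjectured in~\cite{Dexter} for tall matrices.

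\subsection{Perturbations from SR-nearness}\label{sec:sr}
Suppose first that each entry of $\Ab$ is rounded once, independently of the others. Then $\Sm_{ij}=(\Ab_{ij}^+-\Ab_{ij})(\Ab_{ij}-\Ab_{ij}^-)$, and $\Rcal$ can be taken to be the largest gap $\Ab_{ij}^+-\Ab_{ij}^-$. All parameters can be read off from $\Ab$ and the number format.

Now let $\Ab=\Ab^{(1)}+\Ab^{(2)}+\cdots$ be a finite sum of fixed matrices, whose running total is stored in low precision. Each step adds one entry of a summand to the stored entry and applies SR-nearness to the result. The order of the steps and the grid at each step may depend on everything computed so far. This covers formats in which a block of entries shares an exponent, provided that any re-rounding after a change of exponent also uses SR. Barring overflow, the output is $\Ab+\Eb$ for a sequential perturbation $\Eb$. If each entry is rounded at most $p$ times with gaps at most $r$, then $\Rcal=r\sqrt p$ is admissible.

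\subsection{A random matrix bound}\label{sec:rmt}
We pass to symmetric matrices of order $N=n+d$. Let $a_t=i_t$ and $b_t=n+j_t$, and define
\begin{align*}
\Jb_t=\eb_{a_t}\eb_{b_t}^T+\eb_{b_t}\eb_{a_t}^T,\qquad\Xb_t=\sum_{s\le t}\xi_s\Jb_s,\qquad\Sh_t=\sum_{s\le t}v_s\Jb_s.
\end{align*}
The diagonal blocks of $\Xb_t$ and $\Sh_t$ vanish. At time $m$ their upper right blocks are $\Eb$ and $\Sm$.

\begin{theorem}\label{thm:rmt}
Let $0<\eta\le10^{-3}$, $L\ge\log(N/\eta)$ and $\Lambda=L/\eta^2$, and suppose that
\begin{align}\label{eq:small}
\Rcal\le10^{-3}\eta^3L^{-9/2}.
\end{align}
Fix an invertible symmetric matrix $\Gb_0$ and a diagonal matrix $\Kb$ with $-\Lambda\Ib\preceq\Kb\preceq\Gb_0\preceq\Lambda\Ib$. Define $\gb,\gam\in\R^N$ by
\begin{align*}
g_a=(\Gb_0)_{aa},\qquad\gamma_a=g_a-\Kb_{aa}+\Kb_{aa}^2/\Lambda+1/N.
\end{align*}
There are random invertible symmetric matrices $\Gb_1,\dots,\Gb_m$ with $\pi(\Gb_t)=\pi(\Gb_0)$ for which the following holds with probability at least $1-2N^2e^{-L}$. For every $t\ge1$ such that $\Gb_s\succeq\Kb$ for all $s<t$,
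\begin{align}\label{eq:rmt}
\Gb_t^{-1}\preceq\Gb_0^{-1}+\Xb_t+\diag\big(\Sh_t(\gb+56\eta\gam)\big)+5\eta\Ib.
\end{align}
\end{theorem}

Informally, adding $\Xb_t$ to $\Gb_0^{-1}$ destroys no positive eigenvalue, provided we also add $\diag(\Sh_t\gb)$. The norm of $\Gb_0^{-1}$ is unrestricted, and this is what will allow $\Ab$ to be arbitrary.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsubsection*{Outline of proof}
A sign $\varsigma\in\{-1,+1\}$ lets us treat the lower and upper bounds together.
\begin{enumerate}
\item We apply Theorem~\ref{thm:rmt} to a finite family of starting points, indexed by a ridge parameter $\beta$.
\item After seeing $\Sm$, we select the $\beta$ that balances rows against columns.
\item We verify by induction that $\Gb_t\succeq\Kb$ at all times.
\item A Schur complement of~(\ref{eq:rmt}) at time $m$ gives~(\ref{eq:main}).
\end{enumerate}

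\subsubsection*{Proof}
Rescale so that $\omega=1$; then $V=\rho^{-2}\ge1$, and $\varepsilon\le1$ gives $\Rcal\le1$. We may assume $V\le n\Rcal^2$, since otherwise~(\ref{eq:cond}) never holds. Hence $\rho^2\ge1/N$ and $\Rcal\ge n^{-1/2}$. Set
\begin{align*}
\eta=\frac\varepsilon{1000},\qquad L=4\log\frac{2n}\delta,\qquad\Lambda=\frac{L}{\eta^2},\qquad\alpha=1+90\eta,\qquad u=1+\varsigma\alpha\rho.
\end{align*}
Then $\eta\ge\Rcal^{1/3}\ge1/N$, so $L\ge\log(N/\eta)$. By the choice of $C_0$, (\ref{eq:small}) holds with equality.

If $u<\eta$, then $\varsigma=-1$ and $1-\rho\le91\eta$. In that case $(1-\rho)^2\le\varepsilon\rho$, and the lower bound is trivial. We therefore consider only signs with $\eta\le u\le3$.

\begin{enumerate}
\item For $\beta\in\{\eta,2\eta,\dots,\lceil1/\eta\rceil\eta\}$ put
\begin{align*}
\Om=\rho^2\Ab^T\Ab+\beta\Ib,\qquad w_j=(\Om^{-1})_{jj},\qquad h_i=\rho^2(\Ab\Om^{-1}\Ab^T)_{ii},
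\end{align*}
and, with $\kappa=\varsigma\rho/u$,
\begin{align*}
\Gb_0^{-1}=\begin{bmatrix}\varsigma\rho^{-1}\Ib_n&\Ab\\\Ab^T&\varsigma\rho\Ab^T\Ab+\Om\end{bmatrix},\qquad
\Kb=\begin{bmatrix}\kappa\Ib_n&\zero\\\zero&\zero\end{bmatrix}.
\end{align*}
The Schur complement in $\Gb_0^{-1}$ is $\Om\succ\zero$. By~(\ref{eq:inertia}), $\pi(\Gb_0)=d$ for $\varsigma=-1$ and $\pi(\Gb_0)=N$ for $\varsigma=+1$. By~(\ref{eq:blockinv}),
\begin{align*}
\Gb_0=\begin{bmatrix}\varsigma\rho\Ib_n&\zero\\\zero&\zero\end{bmatrix}+\Wb\Om^{-1}\Wb^T,\qquad\Wb=\begin{bmatrix}-\varsigma\rho\Ab\\\Ib\end{bmatrix}.
\end{align*}
Since $\Wb^T\Wb\preceq\Om/\eta$, we have $\Gb_0\preceq(1+1/\eta)\Ib\preceq\Lambda\Ib$. Also $|\kappa|\le1/\eta\le\Lambda$ and $\varsigma\rho-\kappa=\alpha\rho^2/u\ge0$, so $-\Lambda\Ib\preceq\Kb\preceq\Gb_0$. Using $\alpha\le2$, $u\Lambda\ge1$ and $1/N\le3\rho^2/u$, we find for $i\le n$ and $j\le d$ that
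\begin{align}\label{eq:ggamma}
g_i=\varsigma\rho+h_i,\qquad\gamma_i\le h_i+6\rho^2/u,\qquad g_{n+j}=w_j,\qquad\gamma_{n+j}=w_j+1/N.
\end{align}
There are at most $4/\eta\le4N$ pairs $(\varsigma,\beta)$. The conclusion of Theorem~\ref{thm:rmt} thus holds for all of them, except with probability $8N^3e^{-L}\le8\delta^4\le\delta$. From now on, fix an outcome where it holds and where~(\ref{eq:cond}) is satisfied.

\item The matrices $\beta\Om^{-1}$ and $\rho^2\Ab\Om^{-1}\Ab^T$ have eigenvalues in $[0,1]$, their traces add up to $d$, and the second has the same rank as $\Ab$. Hence
\begin{align*}
\beta w_j,\,h_i\in[0,1],\qquad\sum_j\beta w_j+\sum_ih_i=d,\qquad\sum_ih_i\le\rank\Ab.
\end{align*}
Fix $i$ and $j$, and maximize $(\Sm\,\beta\wb)_i+(\Sm^T\hb)_j$ over all weights obeying these constraints. For a given value of $z=\sum_lh_l$, it is optimal to fill the largest variances in the row and in the column first. The resulting value is linear in $z$ between consecutive integers. The maximum is therefore attained at an integer $z$ with weights in $\{0,1\}$, and so it is at most $\chi\le1$. With $\phi(\beta)=\max_i(\Sm\,\beta\wb)_i$, this reads
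\begin{align}\label{eq:cross}
\phi(\beta)+\max_j(\Sm^T\hb)_j\le1.
\end{align}
The function $\phi$ is nondecreasing, because $\beta\Om^{-1}$ increases with $\beta$ in the semidefinite order. Select the smallest grid point with $\phi(\beta)\le\beta$; the largest grid point qualifies by~(\ref{eq:cross}). Then $\phi(\beta)\ge\beta-\eta$. This is trivial for $\beta=\eta$, and otherwise it follows from $\phi(\beta)\ge\phi(\beta-\eta)>\beta-\eta$. For the selected $\beta$ we conclude that
\begin{align}\label{eq:balance}
(\Sm\wb)_i\le1,\qquad(\Sm^T\hb)_j\le1,\qquad\beta+(\Sm^T\hb)_j\le1+\eta\qquad\text{for all }i,j.
\end{align}

\item The entries of $\Sh_t$ increase with $t$, and the row sums of $\Sm$ are at most $\chi\le1$. By~(\ref{eq:ggamma}) and~(\ref{eq:balance}), the leading $n\times n$ block on the right of~(\ref{eq:rmt}) is therefore at most
\begin{align}\label{eq:top}
\big(\varsigma\rho^{-1}+1+56\eta(1+1/N)+5\eta\big)\Ib\preceq(\varsigma\rho^{-1}+\alpha)\Ib=\kappa^{-1}\Ib.
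\end{align}
Suppose that $\Gb_s\succeq\Kb$ for all $s<t$, and let $\Hb=\Gb_t^{-1}$. Then $\Hb_{11}\preceq\kappa^{-1}\Ib$. If $\varsigma=+1$, then $\Hb\succ\zero$. If $\varsigma=-1$, then $\Hb_{11}\prec\zero$ and $\pi(\Hb)=d$. In both cases $\Hb_{11}^{-1}\succeq\kappa\Ib$, and the Schur complement is positive definite by~(\ref{eq:inertia}). Now~(\ref{eq:blockinv}) gives $\Gb_t\succeq\Kb$. By induction, (\ref{eq:rmt}) holds at time $m$.

\item By~(\ref{eq:ggamma}) and~(\ref{eq:balance}), the trailing $d\times d$ block on the right of~(\ref{eq:rmt}) at time $m$ is at most
\begin{align*}
(\varsigma\rho+\rho^2)\Ab^T\Ab+\varsigma\rho\Db+(1+62\eta)\Ib+\frac{336\eta\rho^2}u\Db.
\end{align*}
As $\Ib\preceq\rho^2\Db$ and $\Db\preceq\Sig$, this is at most
$\Qb=\big(\varsigma\rho+\rho^2+(62+336/u)\eta\rho^2\big)\Sig$. Together with~(\ref{eq:top}),
\begin{align*}
\Gb_m^{-1}\preceq\begin{bmatrix}\kappa^{-1}\Ib&\At\\\At^T&\Qb\end{bmatrix}.
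\end{align*}
The right-hand side has at least $\pi(\Gb_0)$ positive eigenvalues. For either sign, (\ref{eq:inertia}) then forces $\Qb-\kappa\At^T\At\succ\zero$. Multiply by $u/\rho$ and use the identity $u(\varsigma+\rho)=\varsigma(1+\varsigma\rho)^2+90\eta\rho(1+\varsigma\rho)$ to obtain
\begin{align*}
\varsigma\At^T\At\preceq\big(\varsigma(1+\varsigma\rho)^2+(180+62u+336)\eta\rho\big)\Sig\preceq\big(\varsigma(1+\varsigma\rho)^2+\varepsilon\rho\big)\Sig.
\end{align*}
The two choices of $\varsigma$ give the two halves of~(\ref{eq:main}).\qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:rmt}}\label{sec:proofrmt}
We need two deterministic lemmas. The first describes a single update.

\begin{lemma}\label{lem:step}
Let $\theta,\Lambda>0$ with $\eta=\theta\Lambda\le10^{-3}$. Let $\Gb,\Jb$ be symmetric, with $\Gb$ invertible, $\|\Gb\|\le\Lambda$ and $\|\Jb\|\le1$. Let $|\xi|\le\theta$ and $\xi^2\le q\le2\theta^2$. Put $\Zb=\Gb\Jb\Gb$ and $\Gb'=\Gb-\xi\Zb-\theta q\Zb^2$. Then $\Gb'$ is invertible, $\pi(\Gb')=\pi(\Gb)$, $\|\Gb'\|\le2\Lambda$, and
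\begin{align*}
(\Gb')^{-1}\preceq\Gb^{-1}+\xi\Jb+\xi^2\Jb\Gb\Jb+3\theta q\,\Jb\Gb^2\Jb.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $q>0$. Put $\zeta=\xi/\sqrt q\in[-1,1]$, $\Yb=\sqrt q\,\Gb\Jb$ and $\Ob=\xi\Jb+\theta\Yb^T\Yb$. Then $\Gb'=(\Ib-\Gb\Ob)\Gb$, with $\|\Yb\|\le2\eta$, $\|\Ob\|\le1.01\theta$ and $\|\Gb\Ob\|\le1.01\eta$. The symmetric matrices $(\Ib-x\Gb\Ob)\Gb$ are invertible for all $0\le x\le1$, and the first three claims follow. The Neumann series gives
\begin{align*}
(\Gb')^{-1}=\Gb^{-1}+\Ob+\Ob\Gb\Ob+(\Gb\Ob)^T\big[\Ob(\Ib-\Gb\Ob)^{-1}\big](\Gb\Ob).
\end{align*}
Since $\xi\Gb\Jb=\zeta\Yb$,
\begin{align*}
\Ob\Gb\Ob=\xi^2\Jb\Gb\Jb+\Yb^T\big[\theta\zeta(\Yb+\Yb^T)+\theta^2\Yb\Gb\Yb^T\big]\Yb\preceq\xi^2\Jb\Gb\Jb+0.1\theta\,\Yb^T\Yb.
\end{align*}
Moreover, $\Gb\Ob=(\zeta\Ib+\theta\Gb\Yb^T)\Yb$, where the first factor has norm at most $1+2\eta^2$. The last term of the expansion is thus at most $1.1\theta\,\Yb^T\Yb$. Add these bounds and use $\Yb^T\Yb=q\Jb\Gb^2\Jb$.
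\end{proof}

The second lemma lets every entry in a row be inspected at its own worst time.

\begin{lemma}\label{lem:max}
If $\zero=\Pb_0\preceq\Pb_1\preceq\dots\preceq\Pb_t$ are $N\times N$ matrices, then for every index $a$,
\begin{align*}
\sum_b\max_{s\le t}(\Pb_s)_{ab}^2\le(\lceil\log_2N\rceil+1)^2\,\|\Pb_t\|\,(\Pb_t)_{aa}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2N\rceil$. Choose one maximizing time for each $b$, sort these times, and repeat the last one to obtain $0=s_0\le s_1\le\dots\le s_{2^\ell}\le t$. For a dyadic interval $I=(k,k']$ in $(0,2^\ell]$, let $\Pb_I=\Pb_{s_{k'}}-\Pb_{s_k}$. Each $\Pb_{s_k}$ is a sum of at most $\ell+1$ distinct such increments. By Cauchy--Schwarz and $\zero\preceq\Pb_I\preceq\Pb_t$, the left-hand side is at most
\begin{align*}
(\ell+1)\sum_I(\Pb_I^2)_{aa}\le(\ell+1)\|\Pb_t\|\sum_I(\Pb_I)_{aa}.
\end{align*}
Each of the $\ell+1$ interval lengths contributes at most $(\Pb_t)_{aa}$ to the last sum.
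\end{proof}

\subsubsection*{Outline of proof}
\begin{enumerate}
\item We construct $\Gb_t$ as a martingale minus an increasing process $\Pb_t$, which includes the clipping of eigenvalues above $\Lambda$.
\item The process $\Pb_t$ dominates the fluctuations of the martingale, and this bounds $\|\Pb_t\|$.
\item The same domination holds for each diagonal entry, so the diagonal of $\Gb_t$ can hardly increase.
\item We sum the changes in $\Gb_t^{-1}$. Clipping costs only $\|\Pb_t\|/\Lambda^2$.
\end{enumerate}

\subsubsection*{Proof}
Put $\theta=\eta^3/L$. Then $\theta\Lambda=\eta$, $L\ge7$, and $\Rcal\le10^{-3}\theta L^{-7/2}\le\theta$. Let
\begin{align*}
q_t=\xi_t^2+v_t,\qquad\Tb_t=\sum_{s\le t}\xi_s^2\Jb_s,\qquad\Ub_t=\Tb_t+\Sh_t.
\end{align*}
The entries of $\Tb_t$ lie in $[0,\Rcal^2]$ and those of $\Ub_t$ in $[0,2\Rcal^2]$. Note also that $1/N\le\gamma_a\le4\Lambda$. Whenever $\Kb\preceq\Gb\preceq\Lambda\Ib$, we have $(\Gb-\Kb)^2\preceq2\Lambda(\Gb-\Kb)$, and hence
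\begin{align}\label{eq:ward}
(\Gb^2)_{aa}\le2\|(\Gb-\Kb)\eb_a\|^2+2\Kb_{aa}^2\le4\Lambda(\Gb_{aa}-g_a+\gamma_a).
\end{align}

\begin{enumerate}
\item Let $\Zb_t=\Gb_{t-1}\Jb_t\Gb_{t-1}$ if $\Gb_{t-1}\succeq\Kb$, and $\Zb_t=\zero$ otherwise. Set
\begin{align*}
\Gb_t'=\Gb_{t-1}-\xi_t\Zb_t-\theta q_t\Zb_t^2,
\end{align*}
and obtain $\Gb_t$ from $\Gb_t'$ by replacing every eigenvalue $x$ with $\min\{x,\Lambda\}$. Thus $\Zb_t$ is predictable and $\Gb_t\preceq\Lambda\Ib$. If $\Gb_{t-1}\succeq\Kb$, then $\|\Gb_{t-1}\|\le\Lambda$ and Lemma~\ref{lem:step} applies; otherwise $\Gb_t=\Gb_{t-1}$. By induction, $\Gb_t$ is invertible, $\pi(\Gb_t)=\pi(\Gb_0)$ and $\|\Gb_t\|\le2\Lambda$. We can write
\begin{align}\label{eq:decomp}
\Gb_t=\Gb_0+\Mb_t-\Pb_t,\qquad\Mb_t=-\sum_{s\le t}\xi_s\Zb_s,\qquad\Pb_t=\theta\Bb_t+\sum_{s\le t}(\Gb_s'-\Gb_s),
\end{align}
where $\Bb_t=\sum_{s\le t}q_s\Zb_s^2$. Both parts of $\Pb_t$ have positive semidefinite increments.

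\item Put $B_t^{ab}=\sum_{s\le t}q_s(\Zb_s)_{ab}^2$, $y=\theta^2/N^2$ and $\fb=\gb+28\eta\gam$. We claim that, except with probability $(N+N^2+N)e^{-L}\le2N^2e^{-L}$, the following hold for all $t,a,b$:
\begin{align}
\Mb_t&\preceq\tfrac\theta2\Bb_t+\tfrac L\theta\Ib,\label{eq:E1}\\
(\Mb_t)_{ab}^2&\le(B_t^{ab}+y)\big(2L+\log(1+B_t^{ab}/y)\big),\label{eq:E2}\\
\big((\Tb_t-\Sh_t)\fb\big)_a&\le\eta(\Ub_t\gam)_a+\eta.\label{eq:E3}
\end{align}
The first two are instances of Lemma~\ref{lem:mart}. For the third, apply Lemma~\ref{lem:mart}(a) in dimension one to the differences $\xi_t^2-v_t$, with coefficients $(\Jb_t\fb)_a$ and $\lambda=L/\eta$. We have $(\xi_t^2-v_t)^2+\EE_{t-1}(\xi_t^2-v_t)^2\le2\Rcal^2q_t$. By~(\ref{eq:ward}), $g_b^2\le(\Gb_0^2)_{bb}\le4\Lambda\gamma_b$, so $f_b^2\le9\Lambda\gamma_b$ and $(\Jb_t\fb)_a^2\le9\Lambda(\Jb_t\gam)_a$. Since $9\lambda\Rcal^2\Lambda\le9\eta^3\le\eta$, we obtain~(\ref{eq:E3}).

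Assume (\ref{eq:E1})--(\ref{eq:E3}) from here on. By~(\ref{eq:decomp}) and~(\ref{eq:E1}), $\Pb_t\preceq(3\Lambda+L/\theta)\Ib+\frac12\Pb_t$, and therefore
\begin{align}\label{eq:Pnorm}
\|\Pb_t\|\le3L/\theta.
\end{align}
It follows that $\sum_bB_t^{ab}=(\Bb_t)_{aa}\le(\Pb_t)_{aa}/\theta\le3L/\theta^2$. Thus $1+B_t^{ab}/y\le4L^5N^2/\eta^{12}\le e^{17L}$, and (\ref{eq:E2}) simplifies to
\begin{align}\label{eq:Mab}
(\Mb_t)_{ab}^2\le19L\,(B_t^{ab}+y).
\end{align}

\item Define $\psi_a(t)=\sum_b\max_{s\le t}(\Gb_s)_{ab}^2$. We bound the three terms of~(\ref{eq:decomp}) by~(\ref{eq:ward}), by~(\ref{eq:Mab}), and by Lemma~\ref{lem:max} together with~(\ref{eq:Pnorm}). As $\lceil\log_2N\rceil+1\le2L$,
\begin{align}\label{eq:psi}
\psi_a(t)\le3\Big[4\Lambda\gamma_a+19L\Big(\frac{(\Pb_t)_{aa}}\theta+Ny\Big)+\frac{12L^3}\theta(\Pb_t)_{aa}\Big]
\le15\Lambda\gamma_a+\frac{39L^3}\theta(\Pb_t)_{aa}.
\end{align}
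The last step uses $19L\le L^3$ and $19LNy\le1/N\le\Lambda\gamma_a$.

Now $(\Zb_s)_{aa}$ is either zero or $2(\Gb_{s-1})_{aa_s}(\Gb_{s-1})_{ab_s}$. Grouping the steps by position gives
\begin{align*}
B_t^{aa}\le4\sum_{b<c}(\Ub_t)_{bc}\max_{s\le t}(\Gb_s)_{ab}^2\max_{s\le t}(\Gb_s)_{ac}^2\le4\Rcal^2\psi_a(t)^2,
\end{align*}
whatever the order in which the positions were visited. Insert this into~(\ref{eq:Mab}), and then use~(\ref{eq:psi}) and $\Rcal\le10^{-3}\theta L^{-7/2}$:
\begin{align*}
(\Mb_t)_{aa}\le9\sqrt L\,\Rcal\,\psi_a(t)+5\sqrt L\,\theta/N\le\tfrac12(\Pb_t)_{aa}+\eta\gamma_a.
\end{align*}
With~(\ref{eq:decomp}), this yields for all $t$ and $a$
\begin{align}\label{eq:diag}
(\Gb_t)_{aa}+\tfrac12(\Pb_t)_{aa}\le g_a+\eta\gamma_a.
\end{align}
If $\Gb_t\succeq\Kb$, then (\ref{eq:diag}) gives $(\Pb_t)_{aa}\le2(1+\eta)\gamma_a$. In that case (\ref{eq:ward}), (\ref{eq:diag}) and~(\ref{eq:psi}) imply
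\begin{align}\label{eq:active}
(\Gb_t^2)_{aa}\le4(1+\eta)\Lambda\gamma_a,\qquad\psi_a(t)\le80L^3\gamma_a/\theta.
\end{align}

\item Fix $t\ge1$ with $\Gb_s\succeq\Kb$ for all $s<t$. For $x\ge\Lambda$ we have $1/\Lambda-1/x\le(x-\Lambda)/\Lambda^2$, so the total effect of clipping is
\begin{align*}
\sum_{s\le t}\big(\Gb_s^{-1}-(\Gb_s')^{-1}\big)\preceq\Pb_t/\Lambda^2\preceq3\eta\Ib.
\end{align*}
For $\Jb=\eb_a\eb_b^T+\eb_b\eb_a^T$ with $a\ne b$ and symmetric $\Gb$,
\begin{align*}
\Jb\Gb\Jb=\Gb_{bb}\eb_a\eb_a^T+\Gb_{aa}\eb_b\eb_b^T+\Gb_{ab}\Jb,\qquad
\Jb\Gb^2\Jb\preceq2(\Gb^2)_{bb}\eb_a\eb_a^T+2(\Gb^2)_{aa}\eb_b\eb_b^T.
\end{align*}
Sum Lemma~\ref{lem:step} over $s\le t$, and apply~(\ref{eq:diag}) and~(\ref{eq:active}) at the times $s-1$. This gives
\begin{align*}
\Gb_t^{-1}\preceq\Gb_0^{-1}+\Xb_t+\diag\big(\Tb_t(\gb+\eta\gam)+25\eta\Ub_t\gam\big)+\Fb+3\eta\Ib,
\end{align*}
where $\Fb=\sum_{s\le t}\xi_s^2(\Gb_{s-1})_{a_sb_s}\Jb_s$. With $G^*_{ab}=\max_{s<t}|(\Gb_s)_{ab}|$ we have $|\Fb_{ab}|\le(\Tb_t)_{ab}G^*_{ab}$. By the arithmetic--geometric mean inequality and~(\ref{eq:active}), every $\xb\in\R^N$ satisfies
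\begin{align*}
\xb^T\Fb\xb\le\sum_{a,b}(\Tb_t)_{ab}\Big(\eta\gamma_ax_b^2+\frac{(G_{ab}^*)^2x_a^2}{4\eta\gamma_a}\Big)
\le\eta\sum_b(\Tb_t\gam)_bx_b^2+\frac{20\Rcal^2L^3}{\eta\theta}\|\xb\|^2.
\end{align*}
The last coefficient is at most $\theta/\eta\le\eta$. Hence
\begin{align*}
\Gb_t^{-1}\preceq\Gb_0^{-1}+\Xb_t+\diag\big(\Tb_t\gb+27\eta\Ub_t\gam\big)+4\eta\Ib.
\end{align*}
Finally, (\ref{eq:E3}) rearranges to $(\Tb_t\gb+27\eta\Ub_t\gam)_a\le(\Sh_t(\gb+56\eta\gam))_a+\eta$, which proves~(\ref{eq:rmt}).\qed
\end{enumerate}

\subsection{Theorem~\ref{thm:main} is tight}\label{sec:tight}
The example in Section~\ref{sec:example} has $V=(d-1)/4$ and $\chi=d/4$. Thus no positive lower bound holds for all $\Ab$ once $\chi$ exceeds $V$ even slightly. The next theorem shows that, below this threshold, both the constants and the parameter $\chi$ are the right ones. Write $\Cb=\Sig^{-1/2}\At^T\At\Sig^{-1/2}$, so that (\ref{eq:main}) implies $\|\Cb-\Ib\|\le4\rho$.

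\begin{theorem}\label{thm:tight}
\begin{enumerate}
\item[(a)] Let all entries of $\Ab$ equal $1/2$, and round them independently to $\Fcal=\{0,1\}$, so that $V=n/4$ and $\chi=d/4$. If $n\to\infty$ and $\sqrt{d/n}\to\rho\in(0,1)$, then in probability
\begin{align*}
\lambda_{\min}(\Cb)\to(1-\rho)^2,\qquad\lambda_{\max}(\Cb)\to(1+\rho)^2,\qquad\sigma_d(\At)/\sqrt V\to1-\rho.
\end{align*}
\item[(b)] Let $\Eb$ be any matrix with independent centered entries bounded by $\Rcal$, with columns scaled so that $\Db=V\Ib$ and $V>0$. Then, for $1\le k\le d$,
\begin{align*}
\sup_{\rank\Ab\le k}\EE\|\Cb-\Ib\|^2\ge\frac{\chi_k(\Sm)/2-\Rcal^2}V.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:main} gives one inequality for each limit. For the other, restrict to the hyperplane $\sum_jx_j=0$, on which $\At\xb=\Eb\xb$ and $\xb^T\Sig\xb=V\|\xb\|^2$. By the Courant--Fischer theorem, both $V\lambda_{\min}(\Cb)$ and $\sigma_d(\At)^2$ are at most $\sigma_{d-1}(\Eb)^2$, while $V\lambda_{\max}(\Cb)\ge\sigma_2(\Eb)^2$. The Marchenko--Pastur theorem~\cite{MP} states that the empirical eigenvalue distribution of $\Eb^T\Eb/V$ converges weakly, in probability, to a law with support $[(1-\rho)^2,(1+\rho)^2]$. So any neighborhood of either endpoint contains at least two eigenvalues with probability tending to one, and the claim follows.

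(b) Let $i,j,\Ical,\Jcal$ attain the maximum in~(\ref{eq:chi}). One of the two sums there is at least $\chi_k/2$. If it is the sum along row $i$, take $\Ab=\tau\eb_i\eb_1^T$. Then $\Sig$ is diagonal, and $\Cb_{l1}\to\Eb_{il}/\sqrt V$ for $l\ne1$ as $\tau\to\infty$. If it is the sum along column $j$, drop one element from $\Ical$ in case $|\Ical|=d$, choose distinct columns $c(l)\ne j$ for $l\in\Ical$, and take $\Ab=\tau\sum_{l\in\Ical}\eb_l\eb_{c(l)}^T$. Again $\Sig$ is diagonal, and $\Cb_{c(l),j}\to\Eb_{lj}/\sqrt V$ for $l\in\Ical$.

In both cases $\rank\Ab\le k$, and the convergence is uniform because $\Eb$ is bounded. The listed entries lie in a single column of $\Cb-\Ib$, so the sum of their squares is at most $\|\Cb-\Ib\|^2$. Take expectations, and note that at most one variance, of size at most $\Rcal^2$, was omitted.
\end{proof}

Finally, mean independence cannot be traded for low-order independence. In the setting of~(a), take $\Eb=\frac12\mathbf u\mathbf v^T$, where all entries of $\mathbf u$ and $\mathbf v$ are independent random signs. Every entry of $\At$ has the SR-nearness distribution, and any three entries are independent. Nevertheless, $\rank\At\le2$.

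\section{Future work}\label{sec:future}
Our results identify the leading-order behavior. The constant $C_0$ and the logarithmic factors are too large to give useful numbers at practical dimensions, and we do not expect the exponent $1/3$ in $\varepsilon$ to be optimal. It is natural to ask whether the lower-order terms in Corollary~\ref{cor:sv} can be reduced to $C\Rcal\sqrt{\log(n/\delta)}$.

A second question concerns feedback. Definition~\ref{def:seq} lets positions, grids and variances depend on past errors, but the exact matrix $\Ab$ is fixed. In gradient descent the summands themselves react to earlier errors, and our theorem does not apply. It remains to determine how much feedback of this kind the regularization can withstand.

\appendix
\section{Proof for Section~\ref{sec:mart}}\label{app:mart}
The function $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero, and its derivative $x(1+x/2+x^2/2)/(1+x+x^2/2)$ has the sign of $x$. Hence $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. For bounded predictable $z$ and $v_t=\EE_{t-1}\xi_t^2$, it follows that
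\begin{align}\label{eq:mgf}
\EE_{t-1}\exp\big(z\xi_t-z^2q_t/2\big)\le(1+z^2v_t/2)\,e^{-z^2v_t/2}\le1.
\end{align}
We also use Ville's inequality: a nonnegative supermartingale started at $x_0$ ever reaches $e^L$ with probability at most $x_0e^{-L}$.

For part~(a), put $\Yb_t=\lambda\xi_t\Zb_t-\lambda^2q_t\Zb_t^2/2$. Applying~(\ref{eq:mgf}) in an eigenbasis of the predictable matrix $\Zb_t$ shows that $\EE_{t-1}e^{\Yb_t}\preceq\Ib$. By the Golden--Thompson inequality, $\tr e^{\Xb+\Yb}\le\tr(e^{\Xb}e^{\Yb})$ for symmetric $\Xb,\Yb$, the process $\tr\exp(\sum_{s\le t}\Yb_s)$ is a supermartingale started at $N$. Except with probability $Ne^{-L}$ it stays below $e^L$, and then $\sum_{s\le t}\Yb_s\preceq L\Ib$ for all $t$.

For part~(b), let $M_t=\sum_{s\le t}\xi_sz_s$. By~(\ref{eq:mgf}), $\exp(xM_t-x^2B_t/2)$ is a supermartingale for each real $x$. Averaging over $x$ with respect to the centered normal law of variance $1/y$ shows that
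\begin{align*}
(1+B_t/y)^{-1/2}\exp\Big(\frac{M_t^2}{2(B_t+y)}\Big)
\end{align*}
is a supermartingale started at $1$. Ville's inequality completes the proof.\qed

\end{document}
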